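\documentclass{article}
\usepackage{amsthm,amsmath,amssymb,enumerate}
\usepackage[margin=1.1in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\spt}{spt}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\SC}{sc}
\DeclareMathOperator{\Vdm}{Vdm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumptions}[theorem]{Assumptions}

\title{On the Particle Complexity of Gradient Descent\\ for Sparse Deconvolution using Total Positivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
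A sum of spikes can be recovered from a blurred observation by running gradient descent on the weights and positions of a set of particles. Existing guarantees for this non-convex method ask for very many particles, well-separated spikes or a good initialization, whereas experiments suggest that a few more particles than spikes are enough. We determine the exact number for nonnegative signals in dimension one and totally positive filters, such as the Gaussian. With $m_0$ spikes, however close, the gradient flow reaches the global minimum from \emph{every} initialization with $m_0$ distinct positions inside a segment, or $m_0+1$ on the torus. For the Gaussian filter on a segment, the time needed to reach a loss $\epsilon$ is polynomial in $1/\epsilon$, and $m$ particles attain the best $m$-term error of any nonnegative signal up to a factor $C^m$. In contrast, with signed spikes, with the ideal low-pass filter or in dimension two, no number of particles succeeds from all initializations. The proof combines a count of zeros with a Lyapunov function that measures how spread out the particles are.
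\end{abstract}

\section{Introduction}
In many inverse problems, one observes a superposition $y=\int\phi\dd\nu^*$ of features $\phi(\theta)$ that belong to a Hilbert space $\F$, and looks for the nonnegative measure $\nu^*$ that produced it. Given a convex loss $R:\F\to\R_+$ that is minimal at $y$, this leads to
\begin{equation}\label{eq:problem}
J^*=\min_{\nu\in\M_+(\Theta)}J(\nu),\qquad J(\nu):=R\left(\int\phi\dd\nu\right).
\end{equation}
We study the case of a one-dimensional domain $\Theta$. Examples include:
\begin{itemize}
\item \emph{Sparse deconvolution}, where $\phi(\theta)$ is a translate of a filter and $\nu^*$ consists of $m_0$ spikes, possibly much closer to each other than the width of the filter.
\item \emph{Kernel quadrature}, where $\nu^*$ is arbitrary and one wants to summarize it by a few weighted points.
\item \emph{Monotone neural networks} with one input and one hidden layer, where $\phi(\theta)$ is a shifted sigmoid.
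\end{itemize}
Particle gradient descent restricts $J$ to measures $\sum_{i=1}^m w_i\delta_{\theta_i}$ and follows the gradient of the resulting non-convex function $J_m$. Chizat and Bach~\cite{CB} proved that, in the limit $m\to\infty$, a suitably initialized flow can only converge to a global minimizer. They also observed that a number of particles slightly above $m_0$ is enough in practice~\cite[Sec.~4.3]{CB}, and asked for results on this \emph{particle complexity}. That question is the subject of this paper.

\subsection{Review of methods and previous work}
\paragraph{Algebraic and convex methods.} Nonnegative spikes on the line are identifiable without any separation, and can be found by Prony's method or by convex optimization over measures~\cite{DG,SRR}. The latter results rest on Chebyshev systems and total positivity~\cite{KS,Karlin}. They describe the minimizers of $J$, and not the behavior of a local method on $J_m$.

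\paragraph{Many particles.} The theorems of~\cite{CB} assume that the flow converges, and that the initial support has a topological separation property which no finite set enjoys. Chizat~\cite{Chizat} obtains finite-particle guarantees for non-degenerate regularized problems, when the particles start on a fine grid and the positions move slowly compared to the weights. Global convergence can also be enforced by creating particles along the way~\cite{DGM}.

\paragraph{Few particles.} For $m=m_0$, basins of attraction around well-separated spikes are known~\cite{TA}. For the related problem of fitting a Gaussian mixture, bad local optima exist when the weights are fixed~\cite{Jin}, and about $m_0\log m_0$ randomly initialized components suffice when the true ones are well separated~\cite{Zhou}. The typical obstruction is that several particles merge and behave as one, which can create local minima for every $m$~\cite{FA}. \emph{We show that total positivity rules out this waste of particles.}

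\subsection{Organization and contributions}
We consider the $2$-homogeneous flow of~\cite{CB}, without noise, restarts or added penalty. It is recalled in Section~\ref{sec:flow}.
\begin{itemize}
\item In Section~\ref{sec:main}, we prove that $J(\nu_t)\to J^*$ from every initialization with $m_0+1$ distinct positions on the torus (Theorem~\ref{th:torus}) or $m_0$ on a segment (Theorem~\ref{th:segment}). Both numbers are optimal. Any initialization with infinite support succeeds for all targets.
\item For the Gaussian filter on a segment, we bound the convergence time by a polynomial in $1/\epsilon$ that does not depend on the positions of the spikes (Theorem~\ref{th:time}). We also show that, for every nonnegative target and every $m$,
\[
\lim_{t\to\infty}J(\nu_t)\le C^m\min J_m\qquad\text{(Theorem~\ref{th:best})}.
\]
\item In Section~\ref{sec:cases}, we check the assumptions on examples and treat the Gaussian filter on the whole line. We then show that the conclusion can fail for every $m$ as soon as one drops total positivity, nonnegativity or the restriction to dimension one.
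\end{itemize}
Our results do not explain the high-dimensional experiments of~\cite{CB}. Our counterexample in the plane suggests that an explanation will have to use the initialization. The exponents in our time bound are large, and we made no attempt to optimize them.

\paragraph{Notation.} $\M_+(\Theta)$ is the set of finite nonnegative measures with the weak topology, $|\nu|$ is the mass of $\nu$ and $\T=\R/2\pi\mathbb Z$. We write $Z(g)$ for the number of zeros of $g$, counted with multiplicity, and $\SC(\sigma)$ for the number of sign changes of a function or a measure (see Appendix~\ref{app:facts}).

\paragraph{Recent related work.} The closest work is that of Logarajah, Knoblauch and Sharrock~\cite{LKS}. They count zeros in dimension one to obtain approximation guarantees at the local minima and stable stationary points of over-parameterized kernel discrepancies, and they leave the convergence of trajectories open. Counting zeros at an optimal quadrature, as in Proposition~\ref{prop:stationary}, is a classical technique~\cite{KS,Braess}. What we add is the control of all trajectories, the exact thresholds and the quantitative estimates. Our Lyapunov function is inspired by the average Lyapunov functions of population dynamics~\cite{HS}. In the many-particle regime, \cite{PPP} extends the conditional theorem of~\cite{CB} to other models, and~\cite{Wang} proves convergence for Gaussian mixture likelihoods, with global optimality under full support. Spurious minima of planar ReLU networks are studied in~\cite{ZBGL}.

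\section{Particle gradient flows in dimension one}\label{sec:flow}
\subsection{Setting and assumptions}
We work on one of two domains.
\begin{itemize}
\item In the \emph{periodic case}, $\Theta=\T$.
\item In the \emph{segment case}, positions $s\in[-1,1]$ are written $s=\cos\theta$ with $\theta\in\Theta=[0,\pi]$, and $\phi(\theta)=\varphi(\cos\theta)$. This keeps the particles in the segment without a projection step. Functions on $\Theta$ are extended to even functions on $\T$, and their zeros are counted in the variable $s$.
\end{itemize}
A point of $\Theta$ is \emph{interior} unless it is an endpoint of the segment. The first variation of $J$ is the function $J'(\nu)(\theta)=\langle R'(\int\phi\dd\nu),\phi(\theta)\rangle$.

\begin{assumptions}\label{ass}
The measure $\nu^*\neq0$ minimizes $J$ over $\M_+(\Theta)$, and
\begin{enumerate}[(i)]
\item \emph{(regularity)} $\phi$ is analytic on $\T$ (in the segment case, $\varphi$ is analytic near $[-1,1]$), and $R$ is convex with a gradient that is Lipschitz on bounded sets,
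\item \emph{(coercivity)} $J(\nu)\to\infty$ when $|\nu|\to\infty$,
\item \emph{(variation diminishing)} for all $\nu\in\M_+(\Theta)$, either $J'(\nu)\equiv0$ or $Z(J'(\nu))\le\SC(\nu-\nu^*)$.
\end{enumerate}
\end{assumptions}
Condition (iii) is the form in which total positivity enters. In the examples of Section~\ref{sec:cases}, it holds for all targets $\nu^*$.

\subsection{The gradient flow}
To allow for perturbations, let $F(\nu)=J(\nu)+\int V\dd\nu$ with $V$ smooth on $\T$ (and even in the segment case), and let $g_\nu=J'(\nu)+V$. For the quadratic loss, $V=\lambda-\langle\xi,\phi\rangle$ models a total variation penalty $\lambda$ and an observation noise $\xi$. \emph{Except in Proposition~\ref{prop:escape} and Theorem~\ref{th:time}, we take $V=0$.}

Represent a particle by a point of the plane with polar coordinates $(r_i,\theta_i)$, and give it the weight $w_i=r_i^2/m$. The particle gradient flow of~\cite{CB} then reads
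\begin{equation}\label{eq:flow}
w_i'=-4\,g_{\nu_t}(\theta_i)\,w_i,\qquad \theta_i'=-g_{\nu_t}'(\theta_i),\qquad \nu_t=\sum_{i=1}^m w_i\delta_{\theta_i}.
\end{equation}
Initial weights are always taken positive. More generally, the flow starting from $\nu_0\in\M_+(\Theta)$ is $\nu_t=(X_t)_\#(W_t\nu_0)$, where
\[
\partial_tX_t=-g'_{\nu_t}(X_t),\qquad \partial_tW_t=-4g_{\nu_t}(X_t)W_t,\qquad X_0=\mathrm{id},\quad W_0=1.
\]
This is the projection on the circle of the Wasserstein gradient flow of~\cite[Sec.~3.2]{CB}. It is well defined by Picard iteration, and satisfies
\begin{equation}\label{eq:energy}
\frac{d}{dt}F(\nu_t)=-\D(\nu_t),\qquad \D(\nu):=\int\big(4g_\nu^2+(g_\nu')^2\big)\dd\nu .
\end{equation}
When $F$ is coercive, the mass stays bounded and the flow exists for all times. We call $\nu$ \emph{stationary} if $\D(\nu)=0$.

\subsection{The spread of a measure}
Let $\theta_1,\dots,\theta_k\in\Theta$. In the periodic case (with $k\ge2$) we mark these points on $\T$, and in the segment case we mark the $2k$ points $\pm\theta_i$. The \emph{gap} is the smallest distance between two marked points, and an arc between two marked points that has this length is a \emph{shortest arc}. The \emph{spread} of order $k$ is
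\[
\Delta_k(\nu):=\frac1\pi\int\gap(\theta_1,\dots,\theta_k)\dd\nu^{\otimes k}.
\]
It is positive exactly when $\spt\nu$ contains $k$ distinct interior points. We also set
\[
L_k(\nu):=1+\max\{0,-\log\Delta_k(\nu)\}.
\]

\section{Convergence to global minimizers}\label{sec:main}
\subsection{General idea}
A stationary measure forces a double zero of its potential $g_\nu$ at each interior atom. Since $\nu^*$ is nonnegative, each atom accounts for at most two sign changes of $\nu-\nu^*$. The two counts match, and this determines the shape of the potential.

\begin{proposition}[Non-optimal stationary points]\label{prop:stationary}
Under Assumptions~\ref{ass}, let $\nu$ be stationary with $J(\nu)>J^*$. Then $\spt\nu$ is finite, $g_\nu<0$ outside $\spt\nu$, and $g_\nu''<0$ on $\spt\nu$. If $\nu^*$ consists of $m_0$ atoms, then $\nu$ has at most $m_0$ atoms in the periodic case, and at most $m_0-1$ interior atoms in the segment case.
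\end{proposition}

Near such a measure, a particle that is far from the atoms gains weight exponentially fast, and two particles that are close to the same atom move apart exponentially fast. When there are more particles than atoms, one of these events must occur. We track both at once through the quantity $w_1\cdots w_k\cdot\gap^\beta$, with $\beta$ small. It is bounded from above, so the flow cannot stay near non-optimal stationary points.

\subsection{The periodic case}
\begin{theorem}\label{th:torus}
Let Assumptions~\ref{ass} hold on the torus. Suppose that $\nu^*$ consists of $m_0$ atoms and that $\spt\nu_0$ contains at least $k=m_0+1$ points. Then
\[
\lim_{t\to\infty}J(\nu_t)=J^*.
\]
More precisely, for all $B,\epsilon>0$ there is $T$ such that $J(\nu_t)\le J^*+\epsilon$ whenever $|\nu_0|\le B$ and $t\ge T\,L_k(\nu_0)$. If $\spt\nu_0$ is infinite, then $J(\nu_t)\to J^*$ with no assumption on the support of $\nu^*$.
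\end{theorem}

When the minimizer is unique, it follows by compactness that $\nu_t\to\nu^*$. Compared with~\cite[Thm.~3.3]{CB}, the separation property is replaced by a count of points, and the convergence of the flow is no longer assumed. The threshold is the condition $m>m_0$ reported in their experiments. It cannot be lowered: for an even filter and $m_0$ equal, equispaced spikes, $m_0$ equal particles placed at the midpoints never move.

\subsection{The segment case}
\begin{theorem}\label{th:segment}
Let Assumptions~\ref{ass} hold on the segment. If $\nu^*$ consists of $m_0$ atoms and $\spt\nu_0$ contains at least $k=m_0$ interior points, then the limit and the time bound of Theorem~\ref{th:torus} hold. The statement for infinite supports holds as well.
\end{theorem}
No over-parameterization is needed here. Fewer particles cannot converge to $\nu^*$, because the flow does not create atoms.

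\subsection{Quantitative results for the Gaussian filter}\label{sec:gauss}
On the segment, let $\varphi(s)$ be the function $x\mapsto e^{-\gamma(x-s)^2}$, normalized in $L^2(\R)$, and let $R(f)=\frac12\|f-y\|^2$. In the variable $s$,
\begin{equation}\label{eq:gauss}
J(\nu)=\frac12\iint e^{-\gamma(s-s')^2/2}\dd(\nu-\nu^*)(s)\dd(\nu-\nu^*)(s').
\end{equation}
The target $\nu^*$ is now any nonnegative measure on $[-1,1]$. We quantify its distance to $k$-sparse measures by
\[
h_k:=\min_{x_1,\dots,x_k\in[-1,1]}\int\prod_{j=1}^k(s-x_j)^2\dd\nu^*(s).
\]
This number is at most $|\nu^*|$, and it vanishes when $\nu^*$ consists of at most $k$ atoms.

\begin{theorem}[Polynomial time]\label{th:time}
There is an absolute constant $p$, and for all $\gamma,B>0$ a constant $C$, with the following property. Let $|\nu^*|,|\nu_0|\le B$, let $k\ge1$ satisfy $\Delta_k(\nu_0)>0$, let $0<\epsilon\le1$ and set $T=(Ck)^{pk}\epsilon^{-p}$. If $\|V\|_{C^2}\le1/T$, then
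\[
J(\nu_t)\le\epsilon+\frac{C^k}{(2k)!}\,h_k\qquad\text{for all }t\ge T\,L_k(\nu_0).
\]
\end{theorem}
For $m_0$ spikes and $k=m_0$, the second term vanishes. Both the time and the tolerated noise level are then independent of the distances between the spikes and of their smallest weight. For general targets we let $k$ grow.

\begin{corollary}\label{cor:rates}
The following holds uniformly over all targets with $|\nu^*|\le B$. A loss $\epsilon$ is reached in time $\epsilon^{-O(1)}$ by $m=O(\log(1/\epsilon)/\log\log(1/\epsilon))$ particles started at $\theta_i=(i-\frac12)\pi/m$ with weights $1/m$. The flow started from the uniform probability measure on $\Theta$ satisfies $J(\nu_t)=O(t^{-1/(3p)})$.
\end{corollary}

Finally, the limit of the flow can be compared with the global minimum of the non-convex function $J_m$, even when $m$ is too small for exact recovery.

\begin{theorem}[Near-best approximation]\label{th:best}
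There is a constant $C$, depending only on $\gamma$, such that for all $\nu^*$, all $m\geq 1$ and all initializations with $m$ distinct interior particles,
$\lim_{t\to\infty}J(\nu_t)\le C^m\min J_m$.
\end{theorem}
The proof shows that $\min J_m\ge C^{-m}h_m^2/(2m)!$. For the uniform target, where $h_m$ decays only exponentially, the number of particles in Corollary~\ref{cor:rates} is therefore of optimal order.

\section{Case studies and counterexamples}\label{sec:cases}
\subsection{Sparse deconvolution}
On the torus, take $J(\nu)=\frac12\|\psi*(\nu-\nu^*)\|^2_{L^2}$, where $\nu^*$ consists of $m_0$ positive spikes.

\begin{proposition}[Torus]\label{prop:deconv}
Let $\psi$ be a periodized Gaussian of any width, or the de la Vall\'ee Poussin kernel $\cos^{2f_c}(\theta/2)$ with $f_c\ge m_0$. If $\spt\nu_0$ contains more than $m_0$ points, then $\nu_t\to\nu^*$.
\end{proposition}
For the second filter, $J$ is proportional to
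\[
\sum_{|j|\le f_c}\binom{2f_c}{f_c+j}^2\,|\hat\nu(j)-\hat\nu^*(j)|^2 .
\]
The result thus applies to data from the ideal low-pass filter, once the frequencies are reweighted in the loss.

On the whole line, the system~\eqref{eq:flow} is the conic particle flow of~\cite{Chizat}. Particles could a priori escape to infinity. We rule this out when the loss stays positive, and obtain a complete description of the successful initializations.

\begin{theorem}[Line]\label{th:line}
Let $\Theta=\R$, let $J$ be given by~\eqref{eq:gauss} with $s=\theta$, and let $\nu^*$ consist of $m_0\geq1$ positive spikes. A solution of~\eqref{eq:flow} converges to $\nu^*$ if and only if it starts with at least $m_0$ distinct positions.
\end{theorem}

\subsection{Sampled data, general losses and sigmoid networks}
Let $\rho$ be any probability measure on $\R$, for instance an empirical one. For $s\in[-1,1]$, let $\varphi(s)=\Psi(\cdot,s)\in L^2(\rho)$, where
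\begin{equation}\label{eq:Psi}
\Psi(x,s)=e^{-\gamma(x-s)^2}\qquad\text{or}\qquad\Psi(x,s)=\big(1+e^{-\gamma(x-s)}\big)^{-1}.
\end{equation}
The second choice is a sigmoid network with trainable biases and nonnegative output weights. Let $R(f)=\int\ell(f(x),y(x))\dd\rho(x)$, where $\ell\ge0$ is $C^1$ and convex in its first argument, and $\partial_1\ell(u,v)$ is Lipschitz and has the sign of $u-v$.

\begin{proposition}[Arbitrary samples]\label{prop:sampled}
Let $\nu^*$ consist of $m_0$ atoms and let $\spt\nu_0$ contain $m_0$ interior points. Then $J(\nu_t)\to J^*$. If $\spt\rho$ contains more than $2m_0$ points, then $\nu_t\to\nu^*$.
\end{proposition}

\subsection{Problems with infinite particle complexity}
\begin{proposition}\label{prop:counter}
Consider the quadratic loss in one of the following settings:
\begin{enumerate}[(a)]
\item positive spikes on the torus, with the ideal low-pass filter of order $f_c\ge2$;
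\item signed spikes on the line, with the Gaussian filter and particles of both signs;
\item positive spikes in the plane, with the Gaussian filter.
\end{enumerate}
There is a target, with at most $1$, $8$ and $27$ spikes respectively, such that for every $m\ge6$ the loss stays bounded away from zero for a nonempty open set of initializations.
\end{proposition}

\section{Conclusion}
For nonnegative signals in dimension one and totally positive filters, the success of particle gradient descent is decided by counting particles. Good initial positions, separated spikes and large over-parameterization are all unnecessary. The choice of the loss does matter: the same low-pass data can lead to a particle complexity of $m_0+1$ or to an infinite one, depending on how the frequencies are weighted. Sharp convergence rates, discrete-time versions and guarantees for random initializations in higher dimension remain open.

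\newpage
\section*{Supplementary material}
\begin{itemize}
\item Appendix~\ref{app:facts}: Facts on total positivity
\item Appendix~\ref{app:main}: Convergence to global minimizers
\item Appendix~\ref{app:quant}: Quantitative estimates
\item Appendix~\ref{app:cases}: Case studies and counterexamples
\end{itemize}
\appendix

\section{Facts on total positivity}\label{app:facts}
\paragraph{Sign changes.} Let $\sigma$ be a signed measure. Consider the partitions of the domain into finitely many intervals, possibly reduced to points, on each of which $\sigma$ is nonnegative or nonpositive. Then $\SC(\sigma)$ is the smallest number of sign alternations in such a partition, counted cyclically on $\T$. It is infinite if there is no such partition. A continuous function is identified with the measure of which it is the density.

\paragraph{On the line.} The kernels~\eqref{eq:Psi} are extended totally positive. Indeed, up to positive factors and increasing changes of variables, they are $e^{xs}$ and the Cauchy kernel $1/(x+s)$. The variation diminishing theorem~\cite[Ch.~5]{Karlin} gives, for every finite signed measure $\sigma\ne0$,
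\begin{equation}\label{eq:vdline}
Z\Big(\int\Psi(\cdot,s)\dd\sigma(s)\Big)\le\SC(\sigma),\qquad Z\Big(\int\Psi(x,\cdot)\dd\sigma(x)\Big)\le\SC(\sigma).
\end{equation}
For the Gaussian, this is Descartes' rule of signs. In particular, \eqref{eq:gauss} satisfies Assumption~\ref{ass}-(iii). It is also coercive, since $J(\nu)\ge\frac14e^{-2\gamma}|\nu|^2-\frac12|\nu^*|^2$ on the segment.

\paragraph{On the torus.} For both filters of Proposition~\ref{prop:deconv} and every continuous $h$,
\begin{equation}\label{eq:vdtorus}
\psi*h\equiv0\qquad\text{or}\qquad Z(\psi*h)\le\SC(h).
\end{equation}
For the de la Vall\'ee Poussin kernel this is~\cite[Thm.~1]{PS}. For the Gaussian it is Sturm's theorem on the heat equation (see~\cite{Angenent}): the number of sign changes does not increase with time, and a zero of order $j$ is preceded by $j$ nearby sign changes.

A measure $\sigma$ is a weak limit of continuous functions with at most $\SC(\sigma)$ sign changes. To see this, move the pieces of constant sign slightly apart and mollify them. Since $\SC$ is lower semicontinuous for uniform convergence, \eqref{eq:vdtorus} implies $\SC(\psi*\sigma)\le\SC(\sigma)$.

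\paragraph{A determinant formula.} Let $\Vdm(t)=\prod_{i<j}(t_j-t_i)$. The Harish-Chandra--Itzykson--Zuber formula~\cite{IZ} states that, for $x,t\in\R^n$,
\begin{equation}\label{eq:hciz}
\det\big[e^{\gamma x_it_j}\big]_{i,j=1}^n=\frac{\gamma^{n(n-1)/2}}{1!\cdots(n-1)!}\Vdm(x)\Vdm(t)\,I(x;t),
\end{equation}
where $I(x;t)$ is the average of $\exp(\gamma\operatorname{tr}(\operatorname{diag}(x)U\operatorname{diag}(t)U^*))$ over unitary matrices $U$. The function $I$ is continuous, and $e^{-\gamma n}\le I\le e^{\gamma n}$ when all entries lie in $[-1,1]$. The link between this formula and total positivity goes back to~\cite{GR}.

\section{Convergence to global minimizers}\label{app:main}
On sets of bounded mass, which are relatively compact, the map $\nu\mapsto g_\nu$ is continuous into $C^2(\T)$. Hence $J$ and $\D$ are continuous.

\subsection{Stationary points (proof of Proposition~\ref{prop:stationary})}
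Stationarity means that $g_\nu=g_\nu'=0$ on $\spt\nu$. By convexity,
\begin{equation}\label{eq:negative}
\int g_\nu\dd\nu^*=\int g_\nu\dd(\nu^*-\nu)\le J^*-J(\nu)<0 .
\end{equation}
So $g_\nu$ is a nonzero analytic function, and $\spt\nu$ is finite. Let $N$ be twice the number of interior atoms, plus the number of atoms at endpoints. Stationarity gives $Z(g_\nu)\ge N$. The measure $\nu-\nu^*$ is nonpositive outside $\spt\nu$, so $\SC(\nu-\nu^*)\le N$. By Assumption~\ref{ass}-(iii),
\[
Z(g_\nu)=\SC(\nu-\nu^*)=N.
\]
Thus $g_\nu$ has no zero outside $\spt\nu$, its interior zeros are exactly double, and its zeros at endpoints are simple in $s$, hence exactly double in $\theta$. It follows that $g_\nu$ does not change sign, and~\eqref{eq:negative} shows that $g_\nu\le0$. This proves the first claims.

If $\nu^*$ consists of $m_0$ atoms, then $\SC(\nu-\nu^*)\le2m_0$, so $N\le2m_0$. This settles the periodic case. On the segment, suppose that $\nu$ has at least $m_0$ interior atoms. Then $N=2m_0$ and $\nu$ has exactly $m_0$ atoms. But then $\nu-\nu^*$ has at most $2m_0$ atoms, hence at most $2m_0-1$ sign changes, a contradiction.\qed

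\subsection{An escape criterion}
\begin{definition}
Let $a>0$ and $b\ge0$. A function $g\in C^2(\T)$ is \emph{$(k,a,b)$-repelling} if $g\le b$ and if, for every $(\theta_1,\dots,\theta_k)\in\Theta^k$ with positive gap,
\begin{equation}\label{eq:alt}
\min_i g(\theta_i)\le-a\qquad\text{or}\qquad g''\le-a\ \text{ on all shortest arcs}.
\end{equation}
\end{definition}

\begin{proposition}\label{prop:escape}
Let $(\nu_t)$ be a flow of $F$ with $\Delta_k(\nu_0)>0$. Let $M\ge1$ bound $|\nu_t|$, $\|g_{\nu_t}\|_{C^2}$ and $F(\nu_0)-F(\nu_t)$ for all $t$. Let $0<a\le1$, $\eta>0$ and $b=a^2/(8kM)$. Suppose that, at each time $t\in[0,T]$, either $\D(\nu_t)>\eta$ or $g_{\nu_t}$ is $(k,a,b)$-repelling. Then
\[
T\le\frac{2M}{a^2}\left(\frac{6kM^2}{\eta}+\log\frac{M^k}{\Delta_k(\nu_0)}\right).
\]
\end{proposition}
\begin{proof}
Let $\beta=a/M$. For a tuple with positive gap, set
\[
q(t)=\beta\log\gap\big(X_t(\theta_1),\dots,X_t(\theta_k)\big)+\sum_{i=1}^k\log W_t(\theta_i).
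\]
All marked points, including the mirror points in the segment case, follow the same smooth vector field on $\T$. They therefore remain distinct, and $q$ is locally Lipschitz. The length of an arc $[x,x']$ between marked points has derivative $-\int_x^{x'}g_{\nu_t}''$. So, for almost every $t$, the derivative of $\log\gap$ is the average of $-g_{\nu_t}''$ over a shortest arc.

At a time when $g_{\nu_t}$ is repelling, the two alternatives in~\eqref{eq:alt} give respectively
\[
q'\ge4a-4kb-\beta M\ge\frac{a^2}{2M}\qquad\text{and}\qquad q'\ge-4kb+\beta a=\frac{a^2}{2M}.
\]
At all other times, $q'\ge-4kM-\beta M\ge-5kM$. By~\eqref{eq:energy}, these other times have total length at most $M/\eta$. Hence $q(T)-q(0)\ge a^2T/(2M)-6kM^2/\eta$, uniformly in the tuple. Integrating $e^{q}$ against $\nu_0^{\otimes k}$, and using $\gap\le\pi$ and $\beta\le1$, we obtain
\[
M^k\ge\int(\gap/\pi)^\beta\dd\nu_T^{\otimes k}\ge\exp\Big(\frac{a^2T}{2M}-\frac{6kM^2}{\eta}\Big)\Delta_k(\nu_0).\qedhere
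\]
\end{proof}

\begin{lemma}\label{lem:compact}
Under Assumptions~\ref{ass}, let $\K\subset\M_+(\Theta)$ be compact. Suppose that every stationary $\nu\in\K$ satisfies $J(\nu)>J^*$ and $\Delta_k(\nu)=0$. Then there is $a\in(0,1]$, and for every $b>0$ there is $\eta>0$, such that $g_\nu$ is $(k,a,b)$-repelling whenever $\nu\in\K$ and $\D(\nu)\le\eta$.
\end{lemma}
\begin{proof}
We claim that, for some $a$, \eqref{eq:alt} holds for all $\nu\in\K$ with $\D(\nu)\le a$. Otherwise, there are $\nu_j\in\K$ with $\D(\nu_j)\le1/j$, tuples $\theta^j$ with $\min_ig_{\nu_j}(\theta_i^j)>-1/j$, and points $x_j$ on shortest arcs with $g''_{\nu_j}(x_j)>-1/j$. Extract limits $\nu$, $\theta$ and $x$. The measure $\nu$ is stationary and, by Proposition~\ref{prop:stationary}, each $\theta_i$ is one of its atoms. Since $\Delta_k(\nu)=0$, the gap of $\theta$ is zero. So $x$ is a marked point of $\theta$, and $g_\nu''(x)\ge0$ contradicts Proposition~\ref{prop:stationary}.

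Finally, $g_\nu\le0$ for stationary $\nu\in\K$. By compactness, $g_\nu\le b$ as soon as $\D(\nu)$ is small enough.
\end{proof}

\subsection{Proof of Theorems~\ref{th:torus} and~\ref{th:segment}}
Fix $B$ and $\epsilon$. By coercivity, one constant $M$ satisfies the requirements of Proposition~\ref{prop:escape} for all flows with $|\nu_0|\le B$. Let
\[
\K=\{\nu:\ |\nu|\le M,\ J(\nu)\ge J^*+\epsilon\}.
\]
If $\nu^*$ consists of $m_0$ atoms, Proposition~\ref{prop:stationary} shows that Lemma~\ref{lem:compact} applies with the stated value of $k$. By Proposition~\ref{prop:escape}, the flow leaves $\K$ within a time $T\,L_k(\nu_0)$, where $T$ does not depend on $\nu_0$. It cannot come back, because $J(\nu_t)$ is nonincreasing.

For an arbitrary target, the number of atoms of the stationary elements of $\K$ is bounded. Indeed, let $\nu_j\to\nu$ be such measures. The atoms of $\nu_j$ are zeros of $g_{\nu_j}$, so they approach the finite set $\spt\nu$. Near each point of this set, $g_{\nu_j}$ is strictly concave for large $j$, and has at most one critical point. Lemma~\ref{lem:compact} thus applies for some large $k$. If $\spt\nu_0$ is infinite, then $\Delta_k(\nu_0)>0$ and we conclude as before.\qed

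\section{Quantitative estimates}\label{app:quant}
We work in the setting of Section~\ref{sec:gauss}, in the variable $s$, with measures $\nu$ and $\nu^*$ of mass at most $M$. Let
\[
G(s)=\int e^{-\gamma(s-s')^2/2}\dd(\nu-\nu^*)(s'),\qquad g=G\circ\cos=J'(\nu).
\]
Then $2J(\nu)=\int G\dd(\nu-\nu^*)$, and the dissipation for $V=0$ is
\[
\D_0(\nu)=\int\big(4G^2+(1-s^2)(G')^2\big)\dd\nu.
\]
The constant $C_0$ depends only on $\gamma$. The constant $C$ depends on $\gamma$ and $M$ and may change from line to line. It bounds the first three derivatives of $G$ and of $g$.

\subsection{An interpolation formula}
Consider distinct \emph{nodes} $z_i\in[-1,1]$ with multiplicities $\mu_i\in\{1,2\}$. Let $n=\sum\mu_i$ and $P(s)=\prod(s-z_i)^{\mu_i}$. For $0<\tau\le1$, the nodes are \emph{$\tau$-separated} if $\prod_{j\ne i}|z_i-z_j|^{\mu_j}\ge\tau$ for all $i$. Their mutual distances are then at least $2^{-n}\tau$. Moreover, if $z_i$ is the node nearest to $s$, then $|s-z_j|\ge|z_i-z_j|/2$ for all $j$, so that
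\begin{equation}\label{eq:Plower}
|P(s)|\ge2^{-n}\tau\,|s-z_i|^{\mu_i}.
\end{equation}
The next lemma replaces the count of zeros by a stable estimate.

\begin{lemma}\label{lem:hermite}
Let the nodes be $\tau$-separated and let $0<\omega\le2^{-n-3}\tau$. Suppose that $|G|\le\omega^2$ at all nodes and $|G'|\le\omega$ at double nodes. Let $Q$ be a monic polynomial of degree $n$ with all its roots in $[-1,1]$. For every $s\in[-1,1]$, there is a continuous function $A_s$ on $[-1,1]$ such that $C_0^{-n-1}\le n!\,A_s\le C_0^{n+1}$ and
\[
\Big|G(s)-P(s)\int QA_s\dd(\nu-\nu^*)\Big|\le C^{n+1}\frac{\omega}{\tau}.
\]
\end{lemma}
\begin{proof}
The claim is clear if $n=0$ or if $s$ is a node. Otherwise, set $t_0=s$. List as $t_1,\dots,t_n$ the nodes together with, for each double node $z$, one point $z'\in[-1,1]\setminus\{s\}$ such that $\omega/2\le|z'-z|\le\omega$.

Let $x=(x_1,\dots,x_n)$ be the roots of $Q$ and let $x_0=s'$. Expand $\det[e^{\gamma x_it_j}]_{i,j=0}^n$ along the row $i=0$, apply~\eqref{eq:hciz} to this determinant and to its minors, and divide by $\Vdm(x)\Vdm(t)$. This gives
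\[
\sum_{j=0}^n\frac{I\big(x;(t_l)_{l\ne j}\big)\,e^{\gamma s't_j}}{\prod_{l\ne j}(t_j-t_l)}=\frac{\gamma^n}{n!}\,Q(s')\,I\big((s',x);t\big).
\]
The identity holds for distinct roots, and then for all roots by continuity. Multiply it by $e^{-\gamma s'^2/2}$, integrate against $\nu-\nu^*$, and divide by $e^{\gamma s^2/2}I(x;t_1,\dots,t_n)$. We get
\begin{equation}\label{eq:divided}
\sum_{j=0}^n\frac{c_j\,G(t_j)}{\prod_{l\ne j}(t_j-t_l)}=\int QA_s\dd(\nu-\nu^*),
\end{equation}
where $c_0=1$, $0<c_j\le C_0^{n+1}$, and $A_s$ satisfies the stated bounds.

Now multiply~\eqref{eq:divided} by $\tilde P=\prod_{l\ge1}(s-t_l)$. The term $j=0$ becomes $G(s)$. For $j\ge1$, we have $|G(t_j)|\le C\omega^2$ and $\prod_{l\ge1,\,l\ne j}|t_j-t_l|\ge2^{-n-1}\omega\tau$, so the term is at most $C^{n+1}\omega/\tau$ in absolute value. Finally, $|\tilde P-P(s)|\le n2^n\omega$, and the right-hand side of~\eqref{eq:divided} is bounded by $C^{n+1}$.
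\end{proof}

\subsection{Almost stationary points}
Fix $k\ge1$. We write $X\lesssim Y$, or $X=O(Y)$, when $|X|\le(Ck)^{ck}\,Y$ for an absolute constant $c$. We write $X\asymp Y$ when both are positive and $X\lesssim Y\lesssim X$.

\begin{proposition}\label{prop:almost}
Let $M\ge1$ and $0<\epsilon\le1$. There are $a\asymp\epsilon^{14}$ and $\eta\asymp\epsilon^{145}$ in $(0,1]$, independent of $\nu$ and $\nu^*$, such that if $\D_0(\nu)\le\eta$, then
\[
J(\nu)\le\epsilon+\frac{C^k}{(2k)!}h_k\qquad\text{or}\qquad g\text{ is }\Big(k,a,\frac{a^2}{64kM}\Big)\text{-repelling}.
\]
\end{proposition}
\begin{proof}
We use two parameters, $\tau\asymp\epsilon$ and $\omega\asymp\tau^{29}$. They are chosen in this order, with small enough factors, and the implied constants in the error terms below do not depend on these factors. Set $\delta=4^{-k-2}\tau$, $\zeta=\omega/\tau$ and $\eta=\omega^5$.

\paragraph{Step (i): choice of the nodes.} Let
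\[
E=\{s\in[-1,1]:\ G(s)^2+(1-s^2)G'(s)^2\le\omega^4\}.
\]
By Markov's inequality, $\nu(E^c)\le\omega$. Consider the families made of at most $k$ double nodes in $E\cap[-1+\delta,1-\delta]$, and of at most one simple node in each of $E\cap[-1,-1+\delta]$ and $E\cap[1-\delta,1]$. They satisfy $n\le2k+2$, so $2^n\delta\le\tau$. Choose one that maximizes
\[
\tau^{-n}\prod_{i<j}|z_i-z_j|^{\mu_i\mu_j}.
\]
The empty family has value $1$, so the chosen nodes are distinct. Removing a node cannot increase the value, which means that the nodes are $\tau$-separated. At double nodes, $|G'|\le\omega^2/\sqrt\delta\le\omega$. Hence Lemma~\ref{lem:hermite} applies.

\paragraph{Step (ii): the case of $k$ double nodes.} Discard the simple nodes. The remaining ones are $\tau/4$-separated, and their polynomial satisfies $0\le P\le4^k$. Apply Lemma~\ref{lem:hermite} with the polynomial $Q\ge0$ that attains $h_k$. Since $\nu\ge0$,
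\[
G\ge-\frac{C^k}{(2k)!}h_k-O(\zeta)\qquad\text{on }[-1,1].
\]
As $2J(\nu)\le\sqrt{M\eta}-\int G\dd\nu^*$, the first alternative holds. From now on, there are fewer than $k$ double nodes.

\paragraph{Step (iii): the sign of $G$.} We have $|P|\le\tau$ on $E$. Indeed, a point of $E$ can be added to the family, and then maximality gives the bound, unless it lies in a boundary layer that already has a simple node. In that case $|P|\le2^n\delta\le\tau$. Therefore $\int|P|\dd\nu\le M\tau+2^n\omega\lesssim\tau$.

Let $z_-$ and $z_+$ be the left and right simple nodes, with $z_\pm=\pm1$ when the node is absent. Choose the sign of $\bar P=\pm P$ so that $\bar P\ge0$ on $[z_-,z_+]$. Outside this interval, $|P|\le\tau$. Lemma~\ref{lem:hermite} with $Q=P$ gives
\[
G(s)=-\bar P(s)H(s)+O(\zeta),\qquad H(s)=\int\bar PA_s\dd(\nu^*-\nu).
\]
With $h=\int_{[z_-,z_+]}\bar P\dd\nu^*$, there is $1\le\Lambda\lesssim1$ such that $h/\Lambda-\Lambda\tau\le H\le\Lambda(h+\tau)$. If $h\le2\Lambda^2\tau$, then $\|G\|_{L^\infty[-1,1]}\lesssim\tau$, and $J(\nu)\le\epsilon$ by the choice of $\tau$.

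We may thus assume that $H\ge\tau$ everywhere. If there is no node, then $g\le-\tau/2$ and $g$ is repelling. Otherwise, by~\eqref{eq:Plower}, for $s\in[z_-,z_+]$ with nearest node $z_i$,
\begin{equation}\label{eq:well}
G(s)\le-2^{-n}\tau^2|s-z_i|^{\mu_i}+O(\zeta).
\end{equation}

\paragraph{Step (iv): curvature at the nodes.} Apply~\eqref{eq:well} at a point of $[z_-,z_+]$ at distance $d$ from a node $z$, where $d\asymp\tau^2$ is small enough for $z$ to be the nearest node. Comparing with the Taylor expansion of $G$ at $z$, we find
\begin{align*}
\operatorname{sign}(z)\,G'(z)&\ge2^{-n}\tau^2-Cd-O(\zeta/d)&&\text{if $z$ is simple},\\
-\tfrac12G''(z)&\ge2^{-n}\tau^2-Cd-O(\zeta/d^2)&&\text{if $z$ is double}.
\end{align*}
For a small enough factor in $d$, both right-hand sides are at least $2^{-n-1}\tau^2$. A simple node belongs to $E$, so it satisfies $1-z^2\lesssim\omega^4/\tau^4=\zeta^4$. Since $G$ is Lipschitz, \eqref{eq:well} then gives $G\le O(\zeta)$ on all of $[-1,1]$.

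Next, $g''=(1-s^2)G''-sG'$. At a double node, the first term is at most $-2^{-n}\delta\tau^2$ and the second is at most $\omega$. At a simple node, the first term is $O(\zeta^4)$ and the second is at most $-2^{-n-2}\tau^2$. So $g''\le-2\kappa$ at the angles $\pm\arccos z_i$, for some $\kappa\asymp\tau^3$. Since $|g'''|\le C$, there is $r\asymp\tau^3$ such that $g''\le-\kappa$ within distance $5r$ of these angles. The angles of the simple nodes are at distance $O(\zeta^2)<r$ from $0$ or $\pi$.

\paragraph{Step (v): conclusion.} Let $\theta\in[0,\pi]$ be at distance at least $r$ from all the node angles. Then $\cos\theta\in[z_-,z_+]$ and $|\cos\theta-z_i|\ge2r^2/\pi^2$ for all $i$. By~\eqref{eq:well}, $g(\theta)\le-a$ for some $a\asymp\tau^2r^4\asymp\tau^{14}$, which we take smaller than $\kappa$ and $\tau/2$.

Now consider a $k$-tuple with $g(\theta_i)>-a$ for all $i$. Each $\theta_i$ is within $r$ of a node angle. There are fewer than $k$ double nodes, so either two of the $\theta_i$ are near the same double node, or one of them is near a simple node, and hence within $4r$ of its mirror image. The gap is thus at most $4r$. Every shortest arc then lies within $5r$ of one of the angles $\pm\arccos z_i$, where $g''\le-a$. This proves~\eqref{eq:alt}. Finally, $\zeta\asymp\tau^{28}$, so the factor in $\omega$ can be chosen such that $g\le a^2/(64kM)$.
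\end{proof}

\subsection{Proofs of the quantitative statements}
\begin{proof}[Proof of Theorem~\ref{th:time}]
We may assume $\|V\|_{C^2}\le1$. By the coercivity bound of Appendix~\ref{app:facts}, some $M=M(\gamma,B)\geq B$ satisfies the requirements of Proposition~\ref{prop:escape}. Take $a$ and $\eta$ from Proposition~\ref{prop:almost}, applied with $\epsilon/2$. For $p$ and $C$ large enough, the hypothesis on $V$ gives
\[
\|V\|_{C^2}\le\min\Big\{\frac{\eta}{20M},\ \frac{a^2}{64kM},\ \frac{\epsilon}{4M}\Big\}.
\]
Suppose that $J(\nu_t)>\epsilon/2+C^kh_k/(2k)!$ and $\D(\nu_t)\le\eta/4$. Then
\[
\D_0(\nu_t)\le2\D(\nu_t)+10M\|V\|_{C^2}^2\le\eta,
\]
so $g_{\nu_t}=J'(\nu_t)+V$ is $(k,a/2,a^2/(32kM))$-repelling. By Proposition~\ref{prop:escape}, there is a time
\[
t_1\lesssim a^{-2}\eta^{-1}L_k(\nu_0)\lesssim\epsilon^{-173}L_k(\nu_0)
\]
at which $J(\nu_{t_1})\le\epsilon/2+C^kh_k/(2k)!$. As $F$ decreases along the flow, $J(\nu_t)\le J(\nu_{t_1})+2M\|V\|_\infty$ for all $t\ge t_1$.
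\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rates}]
Let $k=m$ be the smallest integer such that $C^mB/(2m)!\le\epsilon/2$. Then $2m\log m\sim\log(1/\epsilon)$, so $(Cm)^{pm}$ is polynomial in $1/\epsilon$. The initialization has $\Delta_m=m!/m^{m+1}$, so $L_m(\nu_0)$ is at most a constant times $m$. This proves the first claim.

For the uniform measure, a union bound shows that the gap is at least $c/k^2$ with probability at least $1/2$. So $L_k(\nu_0)$ is at most a constant times $1+\log k$. Given a large $t$, take $\epsilon=t^{-1/(3p)}$ and the largest $k$ such that $(Ck)^{pk}\le t^{1/3}$. Then $T\,L_k(\nu_0)\le t$ and $C^k/(2k)!=t^{-2/(3p)+o(1)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:best}]
In this proof, $C$ depends only on $\gamma$. For $\nu=\sum_{i=1}^mw_i\delta_{s_i}$, let $P_\nu=\prod_i(s-s_i)^2$. Expanding $e^{\gamma ss'}$ in~\eqref{eq:gauss} gives
\[
2J(\nu)=\sum_{j\ge0}\frac{\gamma^j}{j!}\Big(\int s^je^{-\gamma s^2/2}\dd(\nu-\nu^*)\Big)^2 .
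\]
The polynomial $P_\nu$ vanishes on $\spt\nu$ and its coefficients are bounded by $4^m$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:lower}
h_m^2\le\Big(\int P_\nu\dd\nu^*\Big)^2\le C^m(2m)!\,J(\nu).
\end{equation}
Let $\nu$ be stationary and consist of $m$ interior atoms, and let $\nu'$ minimize $J_m$. Apply Lemma~\ref{lem:hermite} with $P=P_\nu$ and $Q=P_{\nu'}$, drop the nonnegative contribution of $\nu$, and let $\omega\to0$. This gives $-G\le\frac{C^m}{(2m)!}P_\nu\int P_{\nu'}\dd\nu^*$. With~\eqref{eq:lower}, we obtain
\[
2J(\nu)=-\int G\dd\nu^*\le\frac{C^m}{(2m)!}\int P_\nu\dd\nu^*\int P_{\nu'}\dd\nu^*\le C^m\sqrt{J(\nu)J(\nu')}.
\]
Hence $J(\nu)\le C^m\min J_m$, after enlarging $C$.

Suppose now that the limit $J_\infty$ of $J(\nu_t)$ exceeds this bound. The flow stays in the compact set of measures with at most $m$ atoms, mass at most $M$ and loss at least $J_\infty$. By the above, every stationary element of this set has $\Delta_m=0$. Lemma~\ref{lem:compact} and Proposition~\ref{prop:escape} show that the flow leaves this set in finite time, a contradiction.
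\end{proof}

\section{Case studies and counterexamples}\label{app:cases}
\subsection{Checking the assumptions}
\begin{proof}[Proof of Proposition~\ref{prop:deconv}]
Coercivity follows from $\hat\psi(0)>0$. We have $J'(\nu)=\psi*h$ with $h=\psi*(\nu-\nu^*)$. By~\eqref{eq:vdtorus} and the remark after it, either $J'(\nu)\equiv0$ or $Z(J'(\nu))\le\SC(h)\le\SC(\nu-\nu^*)$. So Theorem~\ref{th:torus} applies.

A minimizer has the same Fourier coefficients as $\nu^*$ up to order $m_0$. It therefore gives integral zero to $\prod_j\sin^2((\theta-x_j)/2)$, where the $x_j$ are the spikes, and is supported on these points. The weights are then determined by a Vandermonde system, so the minimizer is unique.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sampled}]
The map $\varphi$ is analytic, because $\Psi(x,\cdot)$ is holomorphic and bounded in a strip, uniformly in $x$. Let $f=\int\varphi\dd\nu$. The labels are bounded, so $\ell(u,y(x))\ge c|u|-C$ for some $c>0$. As $f\ge0$ and $\int f\dd\rho\ge c'|\nu|$ with $c'>0$, the functional is coercive.

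In the variable $s$, $J'(\nu)=\int\Psi(x,\cdot)\dd\sigma(x)$ with $\sigma=\partial_1\ell(f,y)\rho$. If $\sigma\ne0$, two applications of~\eqref{eq:vdline} give
\[
Z(J'(\nu))\le\SC(\sigma)\le Z(f-y)\le\SC(\nu-\nu^*).
\]
So Theorem~\ref{th:segment} applies. A minimizer satisfies $f=y$ on $\spt\rho$, while $Z(f-y)\le2m_0$ for every $\nu\ne\nu^*$. This gives uniqueness when $\spt\rho$ has more than $2m_0$ points.
\end{proof}

\subsection{The whole line (proof of Theorem~\ref{th:line})}
The condition is necessary because the flow does not create atoms. Conversely, particles with the same position act as one, so we may assume that there are $m\ge m_0$ particles with distinct positions. Write $K(x)=e^{-\gamma x^2/2}$ and $g_t=g_{\nu_t}=K*(\nu_t-\nu^*)$.

\paragraph{Step (i): limit points.} We have $\sum w_i^2\le\iint K\dd\nu_t\dd\nu_t$, which is bounded because $J$ decreases. So the mass is at most some $M$, and the derivatives of $g_t$ are bounded. Then $\D(\nu_t)$ is Lipschitz and integrable, hence tends to $0$, and so does $\|\partial_tg_t\|_\infty\le C\sqrt{\D(\nu_t)}$. Since $g_t(\theta_i)\ge w_i-K*\nu^*(\theta_i)$, we have $w_i\to0$ along any sequence of times where $|\theta_i|\to\infty$. The trajectory is thus relatively compact. Its set $\Omega$ of limit points is compact and consists of stationary measures with at most $m$ atoms.

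Suppose that $\lim J(\nu_t)>0$, and let $\nu\in\Omega$ have $k$ atoms. The proof of Proposition~\ref{prop:stationary}, with~\eqref{eq:vdline}, shows that $g_\nu<0$ outside $\spt\nu$, that $g_\nu''<0$ on $\spt\nu$, and that $\SC(\nu-\nu^*)=2k$. The positive part of $\nu-\nu^*$ sits on $k$ points, so the signs must read $-,+,\dots,+,-$. Hence $k<m_0$, and the atoms of $\nu$ lie strictly between the extreme spikes $x_-$ and $x_+$ of $\nu^*$. A limit of zeros is a zero of the limit potential. By compactness of $\Omega$, there is $\delta>0$ such that all these atoms lie in $[x_-+2\delta,x_+-2\delta]$.

\paragraph{Step (ii): the far field.} The function $-K'$ is positive and eventually decreasing on $(0,\infty)$, and $K'(u+\delta)/K'(u)\to0$ as $u\to\infty$. So there is $L$ such that
\begin{equation}\label{eq:far}
\big(K*(\sigma-\nu^*)\big)'>0\quad\text{on }[L,\infty)
\end{equation}
for every $\sigma\ge0$ of mass at most $M$ supported in $(-\infty,x_+-\delta]$. This applies to the elements of $\Omega$. For each fixed $x\ge L$, we thus have $g_t'(x)>0$ for large $t$, and then no particle crosses $x$ from left to right. The same holds on the left. Therefore each particle is bounded, or tends to $+\infty$, or tends to $-\infty$.

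\paragraph{Step (iii): bounded particles.} Let $I$ be a compact interval that contains the trajectory of $\theta_i$. We claim that there is $a_0>0$ such that no $g_\nu$ with $\nu\in\Omega$ has a critical point in $I$ with value in $(-a_0,0)$. Otherwise, take $\nu_j\to\nu$ and critical points $x_j\to x$ with $0>g_{\nu_j}(x_j)\to0$. Then $x$ is an atom of $\nu$, so $\nu_j$ has atoms $z_j\to x$. Strict concavity near $x$ forces $x_j=z_j$ for large $j$, whereas $g_{\nu_j}(z_j)=0$.

Fix $a\in(0,a_0)$. By compactness, for large $t$, $|g_t'|$ is bounded away from zero on $I\cap\{g_t=-a\}$. Hence
\[
\frac{d}{dt}g_t(\theta_i)=\partial_tg_t(\theta_i)-g_t'(\theta_i)^2<0\qquad\text{whenever }g_t(\theta_i)=-a.
\]
If $g_t(\theta_i)\le-a$ at some late time, this would persist and $w_i$ would be unbounded. So $\liminf g_t(\theta_i)\ge0$. At every limit point $(\nu,x)$ of $(\nu_t,\theta_i(t))$, the point $x$ is thus an atom of $\nu$. In particular, $\theta_i\in[x_-+\delta,x_+-\delta]$ for large $t$.

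\paragraph{Step (iv): conclusion.} Suppose that some particles tend to $+\infty$, and consider the leftmost of them (the order of the particles is preserved). The particles on its right push it to the left. Those on its left eventually lie in $(-\infty,x_+-\delta]$, so by~\eqref{eq:far} their joint effect with $\nu^*$ also pushes it to the left. This is a contradiction, and the same argument excludes $-\infty$.

All particles are therefore bounded. At every limit point, they sit on fewer than $m$ atoms, where $g_\nu''<0$. This is impossible if $m=1$. If $m\ge2$, the smallest distance between two particles tends to $0$, and for large $t$ we have $g_t''<0$ between any closest pair. But then this positive distance is eventually increasing, a contradiction. Hence $J(\nu_t)\to0$. Since $\hat K>0$, this gives $\Omega=\{\nu^*\}$.\qed

\subsection{Counterexamples (proof of Proposition~\ref{prop:counter})}
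Local minimizers of an analytic function are Lyapunov stable for its gradient flow~\cite{AK}. The proof, by the \L ojasiewicz inequality, applies to any smooth metric, and so to ours near configurations with nonzero weights. It is thus enough to find such a local minimizer of $J_m$ with positive loss. Write $J(\nu)=\frac12\|\nu-\nu^*\|_K^2$, where $K$ is the autocorrelation of the filter. If $g=K*(\nu-\nu^*)$ vanishes on $\spt\nu$, then
\begin{equation}\label{eq:expand}
J(\nu')-J(\nu)=\int g\dd\nu'+\tfrac12\|\nu'-\nu\|_K^2 .
\end{equation}

\paragraph{(a) Ideal low-pass filter.} Here $K(x)=\sum_{|j|\le f_c}e^{ijx}$. Let $\nu^*=\delta_0$, and let $z\ne0$ be a local maximum of $K$ with $K(z)>0$, which exists because $f_c\ge2$. For $\nu=\frac{K(z)}{K(0)}\delta_z$, we have $g(z)=g'(z)=0$.

Differentiating the identity $K(x)\sin(x/2)=\sin((f_c+\frac12)x)$ twice gives $K''(z)=-f_c(f_c+1)K(z)$. Moreover $K''(0)=-\frac13f_c(f_c+1)K(0)$. Therefore
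\[
g''(z)=\tfrac23f_c(f_c+1)K(z)>0.
\]
By~\eqref{eq:expand}, sharing $\nu$ among $m$ particles gives a local minimizer.

\paragraph{(b) Signed spikes.} By~\eqref{eq:vdline}, a nontrivial combination of six Gaussian translates has at most five zeros. So there is a signed measure $\sigma$ on six given points such that $g=K*\sigma$ satisfies
\[
g(\pm1)=g'(\pm1)=0,\qquad g''(\pm1)=\pm1.
\]
Let $\nu=\delta_1-\delta_{-1}$ and $\nu^*=\nu-\sigma$. Share $\delta_1$ among the positive particles and $-\delta_{-1}$ among the negative ones. By~\eqref{eq:expand}, this is a local minimizer.

\paragraph{(c) The plane.} By scaling, we take $K(x)=e^{-|x|^2/2}$. Fix six points $p_1,\dots,p_6$, with no three on a line and not all on a conic. Let $\mathcal L$ be the $21$-dimensional space of functionals spanned by the values and first derivatives at the six points, and by the second derivatives at $p_1$. B\'ezout's theorem gives two facts.
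\begin{itemize}
\item A polynomial of degree at most $5$ annihilated by $\mathcal L$ is zero. Indeed, it meets each of the five conics through $p_1$ and four other points with multiplicity at least $11>10$, so it is divisible by all of them.
\item A nonnegative polynomial of degree at most $5$ that vanishes at the six points is zero. Indeed, it has degree at most $4$ and is singular at these points. It meets each of the six conics through five of them with multiplicity at least $10>8$.
\end{itemize}
By the first fact, $\mathcal L$ has a basis $(L^\alpha)_{|\alpha|\le5}$ with $L^\alpha(p^\beta)=\alpha!\,\delta_{\alpha\beta}$ for $|\beta|\le5$. As $\varepsilon\to0$, the functions $q\mapsto\varepsilon^{-2|\alpha|}L^\alpha(e^{\varepsilon^2p\cdot q})$ converge locally uniformly to the monomials $q^\alpha$. By the second fact and compactness of the unit sphere of coefficients, the following holds for small $\varepsilon$: no nontrivial combination of these functions is nonnegative on $\R^2$ and zero at the six points.

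Fix such an $\varepsilon$, and let $z_i=\varepsilon p_i$ and $\nu=\sum_i\delta_{z_i}$. For a measure $\sigma$, let $\Gamma(\sigma)\in\R^{21}$ collect the values and first derivatives of $K*\sigma$ at the $z_i$, and its second derivatives at $z_1$. Then $\Gamma(\nu)$ lies in the interior of the convex cone generated by the vectors $\Gamma(\delta_x)$, $x\in\R^2$. Indeed, since $K(z-x)=e^{-|z|^2/2}e^{z\cdot x}e^{-|x|^2/2}$, a supporting hyperplane at $\Gamma(\nu)$ would give a combination that we have just excluded.

By Carath\'eodory's theorem, there is thus $\sigma\ge0$ with at most $21$ atoms such that $g_1=K*(\nu-\sigma)$ vanishes with its gradient at every $z_i$, and $\nabla^2g_1(z_1)$ is positive definite. For $0<t<1$, the target $\nu^*=(1-t)\nu+t\sigma$ has at most $27$ atoms, and $g=tg_1\not\equiv0$.

Place one particle at each of $z_2,\dots,z_6$, and share $\delta_{z_1}$ among the other $m-5$. For a nearby configuration $\nu'$, let $u$ be the sum of the squared displacements of the five single particles, and let $v=\sum w_j|\theta_j-z_1|^2$ over the others. Then $\int g\dd\nu'\ge t(cv-Cu)$. The features at the six points and their first derivatives are linearly independent, so a Taylor expansion gives $\|\nu'-\nu\|_K\ge c\sqrt u-C(u+v)$. For small $u$, this implies $\frac12\|\nu'-\nu\|_K^2\ge c'u-C'v^2$. All these constants are positive and independent of $t$ and $m$. Choose $t<c'/C$. Then the right-hand side of~\eqref{eq:expand} is nonnegative for small $u$ and $v$, so the configuration is a local minimizer.\qed

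\end{document}
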